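# Nearly Optimal Distortion Bounds for Sketching Thresholded Polynomial Images on Worst-Case Pixel Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sketch of a simple shape be as faithful to similarity as its pixels are? We ask how well distances between sketches can track the number of pixels on which two images differ. For images built from $k$ thresholded polynomials of degree $s$, observed on a worst-case set of $n\ge (ks^2)^2$ pixels, the optimal Euclidean distortion is $s\sqrt{k}\,(\log n)^{1/2-o(1)}$. The lower bound allows nonlinear sketches of any size. It already applies to a single half-plane, on a square grid from which a vanishing fraction of suitably chosen pixels is missing. On the same pixel sets, $\ell_1$ sketches of half-planes with constant distortion need $\exp((\log n)^{1-o(1)})$ coordinates. Our construction uses sets without three-term arithmetic progressions. We also give a measure on the plane under which non-vertical half-planes form a doubling space with no bi-Lipschitz embedding into Hilbert space. This answers a question of Kovalev on projective metrics.

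## 1 Introduction

Image representations are routinely compared by their distance. For retrieval and robust classification we want two things from this distance. Changing a few pixels should move the representation only a little, and changing many should move it far.

Dikkala, Karingula, Meka, Nelson, Panigrahy and Wang [7] study representations of images generated by polynomial threshold functions (PTFs). From uniformly sampled pixels they build short sketches that permit reconstruction and depend smoothly on the coefficients. Their aims include preserving similarity and tolerating changes in the sampled positions. The natural strengthening is a sketch whose distances are proportional to pixel disagreement at all scales, whichever pixels are available.

One might expect this to be easy for a half-plane, which has two latent parameters. We show that it is impossible, even if the sketch is designed with the pixel set in hand. Half-planes can be almost as hard to embed as an arbitrary family of equally many binary images.

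The main idea is to arrange the pixels so that a line sweeping across them has a choice at many scales. At each scale it meets two groups of pixels, and one digit of its slope decides which group it crosses first. The difficulty is that multiplying slope by position mixes their digits. We place the digits on a progression-free set, so that the unwanted products miss the positions that carry the choices.

Our results are as follows.

**Theorem 1.1** (Informal, limits of similarity preservation).

1. ***Half-planes:*** *On some set of at most $n$ pixels, every Euclidean sketch of half-plane images has distortion at least $(\log n)^{1/2-o(1)}$ (Theorem 4.3).*
2. ***Sketch size:*** *On that set, a sketch into $\ell_1^m$ with distortion $D$ needs $\log(m+2)\ge(\log n)^{1-o(1)}/D^2$ (Theorem 4.3).*
3. ***Missing pixels:*** *For every fixed $0<\delta<1$, both bounds hold on the $N\times N$ grid after deleting a suitable set of at most $N^{1+\delta}$ pixels (Corollary 4.4).*
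4. ***Unions and intersections of PTFs:*** *For $k$ PTFs of degree $s$ and $n\ge(ks^2)^2$, the optimal Euclidean distortion on worst-case pixel sets is $s\sqrt{k\log n}$, up to a factor $\exp(O(\sqrt{\log\log n}))$ (Theorem 5.1).*

Low intrinsic dimension does not remove the obstruction.

**Theorem 1.2** (Informal, see Theorem 6.1). *There is a measure on the plane for which the disagreement metric on half-planes $\{y\le ax+b\}$ is doubling, has straight segments in the $(a,b)$-plane as its unique geodesics, and admits no Euclidean sketch of finite distortion.*

These results limit how far the guarantees of [7] can be strengthened. They do not contradict its reconstruction or smoothness statements, and we do not claim these bounds for the complete uniform grid. Whether the factor $\exp(O(\sqrt{\log\log n}))$ can be removed remains open.

### 1.1 Related Work

By point-line duality, disagreement between half-planes is the crossing metric of a line arrangement. Har-Peled and Indyk [9] consider embedding this metric with small distortion and obtain a weaker guarantee: a map to polylogarithmic dimension that preserves one prescribed distance gap. Theorem 4.3 shows that no such map into $\ell_1$ or $\ell_2$ can in general preserve all distances up to a constant.

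The best Euclidean lower bound for arrangements of $n$ lines that we can extract from earlier work is $\Omega(\sqrt{\log\log n})$. Non-crossing chords of a disc realize any tree, and Bourgain's bound for trees [3] applies. For $k$ PTFs of degree $s$, a shattered set and Enflo's theorem [8] give $\Omega(s\sqrt k)$. For upper bounds, $N$-point planar metrics [17] and $N$-point subsets of $\ell_1$ [5] embed in $\ell_2$ with distortion $O(\sqrt{\log N})$. Our upper bound is a direct application of [5]. The lower bounds are the new part.

Diamond and Laakso graphs require Euclidean distortion $\Omega(\sqrt{\log N})$ [12, 16], and diamonds rule out dimension reduction in $\ell_1$ [4]. Those results do not provide a realization by straight lines. Our analytic step is a form of Markov convexity [14, 15], and the passage from $\ell_p$ to $\ell_1^m$ is due to Lee and Naor [13]. Using progression-free sets to isolate the diagonal terms of a product is familiar from fast matrix multiplication [6].

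Kovalev [11] embeds a projective metric defined by a measure on hyperplanes into Euclidean space, provided it is locally quasisymmetric to the Euclidean metric with a uniform modulus. His Question 5.2 asks whether every doubling projective metric embeds bi-Lipschitzly in some $\mathbb R^N$. Theorem 6.1 gives a negative answer.

## 2 Setup and Preliminaries

**Images:** A pixel set is a finite set $P\subset\mathbb R^2$. An image is a subset $I\subseteq P$, and $d(I,I')=|I\triangle I'|$. A PTF is a set $\{Q\ge0\}$ for a polynomial $Q$. Let $\mathcal F_{k,s}(P)$ be the images given by a union of intersections of PTFs of degree at most $s$, with at most $k$ PTFs appearing in total. Half-plane images form $\mathcal F_{1,1}(P)$. These classes are affinely invariant, so $P$ can always be moved into $[0,1]^2$.

**Definition 2.1** (Distortion). A sketch of a family of images is a map $S$ into a normed space. It has distortion at most $D$ if, after rescaling,
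$$d(I,I')/D\le\|S(I)-S(I')\|\le d(I,I')$$
for all images $I,I'$ in the family. It is *Euclidean* if its target is a Hilbert space. The map may depend arbitrarily on $P$.

**Known results:** Logarithms are natural, and $c,C$ denote positive absolute constants. We use four facts.

1. (Behrend [2]) For large $R$, the set $\{1,\dots,R\}$ has a subset of size at least $Re^{-C\sqrt{\log R}}$ with no nontrivial three-term arithmetic progression.
2. (Chang–Naor–Ren [5]) Every $N$-point subset of $\ell_1$ embeds in $\ell_2$ with distortion $O(\sqrt{\log N})$. By [10], dimension $O(\log N)$ suffices.
3. (Enflo [8]) Let $f$ map $\{\pm1\}^J$ to a Hilbert space. For uniform $z$, writing $z^i$ for $z$ with bit $i$ flipped,
$$\mathbb E\|f(z)-f(-z)\|^2\le\sum_i\mathbb E\|f(z)-f(z^i)\|^2.$$
4. (Ball–Carlen–Lieb [1]) In $\ell_p$ with $1<p\le2$,
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+(p-1)\|y\|^2.$$

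By the last fact, $t\mapsto\|x+ty\|^2-(p-1)t^2\|y\|^2$ is convex. Comparing it with its tangent at $0$ and taking conditional expectations gives, for every $\ell_p$-valued martingale $G_1,\dots,G_{L+1}$,
$$(p-1)\sum_{j=1}^L\mathbb E\|G_{j+1}-G_j\|^2\le\mathbb E\|G_{L+1}\|^2.\tag{1}$$

## 3 Lower Bounds using Branching Sweeps

We first isolate the structure that obstructs sketching. Suppose each $a\in\{\pm1\}^L$ determines a linear order on $P$. For $0\le t\le|P|$, let $H(a,t)$ be the set of the first $t$ pixels in that order. Expectations are over independent uniform $a$ and $t\in\{1,\dots,|P|\}$.

**Definition 3.1** (Branching Sweep). These orders form a branching sweep of depth $L$ if each has successively finer partitions into intervals, called *blocks* of levels $1,\dots,L+1$, such that:

1. The ordered list of level-$j$ blocks depends only on $a_1,\dots,a_{j-1}$. Blocks of level $L+1$ are single pixels.
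2. For $j\le L$, level-$j$ blocks have size at most $b_j$, where each of the numbers $b_2,\dots,b_L$ is at most half its predecessor.
3. For $j\le L$, we have $\mathbb E\,d(H(a,t),H(a^j,t))\ge b_j/4$.

**Lemma 3.2.** *Given a branching sweep, let $f$ map its images into $\ell_p$, $1<p\le2$, with $\|f(I)-f(I')\|\le d(I,I')$. Then*
$$\sum_{j=1}^L b_j^{-2}\,\mathbb E\|f(H(a,t))-f(H(a^j,t))\|^2\le\frac{16}{p-1}.$$

*Proof.* Put $F(a,t)=f(H(a,t))$. Let $F_j(a,\cdot)$ be the piecewise linear interpolation of $F(a,\cdot)$ with nodes at $0$ and at the last rank of each level-$j$ block. Then $F_{L+1}=F$, and $F_j$ does not depend on $a_j,\dots,a_L$.

Set $G_j(a,t)=F_j(a,t)-F_j(a,t-1)$. For each $a$, the average of $G_{j+1}$ over the ranks of a level-$j$ block is $G_j$. Hence $(G_j)$ is a martingale for the filtration that reveals, at time $j$, the bits $a_1,\dots,a_{j-1}$ and the level-$j$ interval of ranks containing $t$. Put $\delta_j^2=\mathbb E\|G_{j+1}-G_j\|^2$. Since $\|G_{L+1}\|\le1$, inequality (1) gives $\sum_j\delta_j^2\le1/(p-1)$.

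The function $F_{j+1}-F_j$ vanishes at the level-$j$ nodes. So for $t$ in a level-$j$ interval $T$, Cauchy–Schwarz gives
$$\|(F_{j+1}-F_j)(a,t)\|^2\le b_j\sum_{t'\in T}\|(G_{j+1}-G_j)(a,t')\|^2.$$
Averaging yields $\mathbb E\|F_{j+1}-F_j\|^2\le b_j^2\delta_j^2$. Flipping $a_j$ leaves $F_j$ unchanged, and therefore
$$\big(\mathbb E\|F(a,t)-F(a^j,t)\|^2\big)^{1/2}\le2\big(\mathbb E\|F-F_j\|^2\big)^{1/2}\le2b_j\sum_{i=j}^L2^{j-i}\delta_i.$$
Divide by $b_j$, square and sum. Young's convolution inequality bounds the result by $16\sum_i\delta_i^2$. $\square$

**Lemma 3.3.** *Consider a branching sweep of depth $L$.*

1. *Every Euclidean sketch of $J$-tuples of its images, with distances summed over the $J$ entries, has distortion $D\ge\sqrt{JL}/16$.*
2. *Every sketch of its images into $\ell_1^m$ with distortion $D$ satisfies $D^2\log(m+2)\ge L/(16e)^2$.*

*Proof.* For part 1, choose the $J$ pairs $(a,t)$ independently. Let $E_{i,j}$ be the expected squared change in the sketch when bit $j$ of entry $i$ is flipped. Lemma 3.2, with the other entries held fixed, gives $\sum_jE_{i,j}/b_j^2\le16$ for each $i$.

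Flipping bit $j$ in all entries changes at least $Jb_j/4$ pixels in expectation. Enflo's inequality and Jensen's inequality thus give $\sum_iE_{i,j}\ge(Jb_j/4D)^2$. Combining the two bounds, $LJ^2/(16D^2)\le16J$.

For part 2, take $p=1+1/\log(m+2)$, so that $\|z\|_1/e\le\|z\|_p\le\|z\|_1$ on $\mathbb R^m$. Each term in Lemma 3.2 is then at least $1/(4eD)^2$. $\square$

## 4 Sketching Half-Plane Images

We now realize a branching sweep by straight lines. As a warm-up, take the two pixels $(\pm1,0)$ and order them by $y+ax$, where $a=\pm1$. The pixel $(\xi,0)$ gets the value $a\xi$, so $a$ chooses which pixel comes first. We want $L$ such products to appear as separate digits of a single linear form.

**The pixel set:** Let $1\le p_1<\dots<p_L=R$ be a progression-free set of integers, so that $p_i+p_l=2p_j$ forces $i=l=j$. Among the positions $1,\dots,2R$, call $2p_1,\dots,2p_L$ *active* and call the others *buffers*. Set
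$$M=16LR,\qquad B=M+2L,\qquad W=B^{2R}.$$
A pixel is specified by $\xi\in\{\pm1\}^L$ and by digits $\eta_q\in\{0,\dots,M-1\}$ at the buffers. At active positions put $\eta_q=0$. Its coordinates are
$$x=\sum_{l=1}^L\xi_lB^{R-p_l},\qquad y=\sum_{q=1}^{2R}\eta_qB^{2R-q}.$$
The resulting set $P$ is a Cartesian product with $2^LM^{2R-L}\le W$ pixels. They satisfy $|x|<B^R$ and $0\le y<W$.

**The sweeps:** For $a\in\{\pm1\}^L$ let $\sigma(a)=\sum_ia_iB^{R-p_i}$, so $|\sigma(a)|<B^R$. Order the pixels by
$$y+\sigma(a)x=\sum_{q=1}^{2R}h_qB^{2R-q},\qquad h_q=\eta_q+\sum_{p_i+p_l=q}a_i\xi_l.$$
Progression-freeness gives the key identity
$$h_{2p_j}=a_j\xi_j.\tag{2}$$
For fixed $a$, the vector $h$ therefore determines $\xi$, and then $\eta$. Two values of $h_q$ differ by at most $M-1+2L=B-1$. So there are no ties, and the order is the lexicographic order of the vectors $h$.

Each $H(a,t)$ is a half-plane image $\{y+\sigma(a)x\le\theta\}$. We take $\theta\in(\mathbb Z+\frac12)\cap(-W,2W)$, so that no pixel lies on the boundary.

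For $j\le L$, put two pixels in the same level-$j$ block if their digits $h_q$ agree for all $q<2p_j$. These blocks are intervals, and they become finer as $j$ increases.

**Claim 4.1.** *The ordered list of level-$j$ blocks depends only on $a_1,\dots,a_{j-1}$.*

*Proof.* Compare pixels $(\xi,\eta)$ and $(\xi',\eta')$. If $\xi=\xi'$, then $h-h'$ does not depend on $a$.

Otherwise let $r$ be the first index with $\xi_r\ne\xi'_r$. By (2), the digits differ at position $2p_r$ for every $a$. So the positions $q$ with $q\le2p_r$ and $q<2p_j$ decide whether the two pixels share a block and, if they do not, which comes first. At such a position,
$$h_q-h'_q=\eta_q-\eta'_q+\sum_{p_i+p_l=q}a_i(\xi_l-\xi'_l).$$
A nonzero term of the sum has $l\ge r$. Hence $p_i\le q-p_r\le q/2<p_j$, and so $i<j$. $\square$

**Claim 4.2.** *These orders form a branching sweep of depth $L$.*

*Proof.* Let $\beta_j$ be the number of buffers after position $2p_j$, and put $b_j=2^{L-j+1}M^{\beta_j}$. Then $b_{j+1}\le b_j/2$.

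Fix $a$ and a pixel $(\xi,\eta)$. By (2), every member $(\xi',\eta')$ of its level-$j$ block has $\xi'_i=\xi_i$ for $i<j$. There are $b_j$ ways to choose the remaining signs and the buffer digits after $2p_j$. Each choice forces the earlier buffer digits:
$$\eta'_q=\eta_q+\sum_{p_i+p_l=q}a_i(\xi_l-\xi'_l).$$
The choice yields a member of the block exactly when all these digits lie in $\{0,\dots,M-1\}$. Thus the block has at most $b_j$ members. Call it *full* if it has exactly $b_j$.

Since $|\eta'_q-\eta_q|\le2L$, the block is full whenever all buffer digits of $\eta$ lie in $[2L,M-1-2L]$. This condition fails for at most a fraction $2R\cdot4L/M=1/2$ of the pixels. So at least half of all ranks lie in full blocks.

In a full block each sign of $\xi'_j$ occurs equally often. By (2), the half with $\xi'_j=-a_j$ is swept first. Flipping $a_j$ interchanges the two halves and, by Claim 4.1, preserves the list of level-$j$ blocks. If $t$ is the $r$th rank within a full block, it follows that
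$$d(H(a,t),H(a^j,t))=2\min(r,b_j-r).$$
The average of this over $r=1,\dots,b_j$ is $b_j/2$. This gives condition 3. $\square$

Write
$$\Lambda(n)=(\log n)\,e^{-C_0\sqrt{\log\log n}},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.3.** *For all sufficiently large $n$ there is a set $P$ of at most $n$ pixels such that:*

1. *every Euclidean sketch of $\mathcal F_{1,1}(P)$ has distortion at least $c\sqrt{\Lambda(n)}$;*
2. *every sketch of $\mathcal F_{1,1}(P)$ into $\ell_1^m$ with distortion $D$ has $\log(m+2)\ge c\Lambda(n)/D^2$.*

*Proof.* Take the largest $R$ with $(18R^2)^{2R}\le n$. Then $R=\Theta(\log n/\log\log n)$. Behrend's set, translated to end at $R$, has
$$L\ge Re^{-C\sqrt{\log R}}\ge\Lambda(n)$$
elements. Since $B\le18R^2$, we have $|P|\le W\le n$. Apply Claim 4.2 and Lemma 3.3. $\square$

In particular, $\ell_1$ sketches of polylogarithmic size also need distortion $(\log n)^{1/2-o(1)}$. The coordinates of $P$ are integers of magnitude at most $n$, so the example fits inside an ordinary digital image.

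**Corollary 4.4** (Missing Pixels). *Fix $0<\delta<1$. For large $N$, one can delete at most $N^{1+\delta}$ pixels from $\{0,\dots,N-1\}^2$ so that both bounds of Theorem 4.3 hold on the remaining pixels, with $\Lambda(N)$ in place of $\Lambda(n)$ and with $c$ depending on $\delta$.*

*Proof.* Use the construction with $n=N^\delta/8$. Place the pixel $(x,y)$ at $(A(x+B^R),\,y+3W)$, where $A=\lfloor N/(2B^R)\rfloor\ge N/(3B^R)$.

The full width of the grid corresponds to values of $x$ in $[-B^R,2B^R]$, where $|\sigma(a)x|<2W$. So every boundary line of the sweep stays strictly between rows $0$ and $7W$.

Delete all pixels in rows $0,\dots,7W$ except the copy of $P$. This removes at most $8WN\le N^{1+\delta}$ pixels. The higher rows meet none of our half-planes, so their distances are unchanged. Finally, $\Lambda(N^\delta/8)=\Omega_\delta(\Lambda(N))$. $\square$

*Remark* 4.5 (Uniform sampling). With uniform pixels, the same bounds hold for a two-parameter family of PTFs whose degree depends on $n$. Write $P=X\times Y$. Choose step functions on $[0,1]$ that are uniformly distributed on $X$ and on $Y$, and approximate them in measure by polynomials $U$ and $V$. For our finitely many pairs $(\sigma,\theta)$, the areas of disagreement between the images $\{V(y)+\sigma U(x)\le\theta\}$ converge to $d/|P|$.

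## 5 Unions and Intersections of PTFs

Let $D(k,s,n)$ be the maximum, over sets $P$ of at most $n$ pixels, of the least Euclidean distortion of $\mathcal F_{k,s}(P)$.

**Theorem 5.1.** *There is an absolute $n_0$ such that, for all $k,s\ge1$ and $n\ge\max(n_0,(ks^2)^2)$,*
$$c\,s\sqrt{k\Lambda(n)}\ \le\ D(k,s,n)\ \le\ C\,s\sqrt{k\log n}.$$
*The upper bound is attained with $O(ks^2\log n)$ coordinates. The lower bound uses only unions of PTFs.*

For the lower bound, we run many sweeps independently inside one image.

**Claim 5.2.** *Let $r=\max(1,\lfloor s/3\rfloor)$. One can place $kr^2$ disjoint affine copies of the set $P$ of Section 4 so that any choice of one image $H(a,t)$ in each copy is realized by a union of $k$ PTFs of degree at most $s$.*

*Proof.* Suppose first that $s\ge2$. Choose disjoint $r$-element sets $Z_1,\dots,Z_k\subset\mathbb R$. Place a copy $z+\epsilon P$ at each center $z\in\bigcup_iZ_i^2$.

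Fix $i$, and let $\{y+\sigma_zx\le\theta_z\}$ be the image wanted at $z=(z_1,z_2)\in Z_i^2$. Put $g(t)=\prod_{\zeta\in Z_i}(t-\zeta)$. Lagrange interpolation gives polynomials $A_1,A_2,A_3$ of degree at most $r-1$ in each variable with
$$A_1(z)g'(z_1)=-\sigma_z,\qquad A_2(z)g'(z_2)=-1,\qquad A_3(z)=\theta_z\qquad(z\in Z_i^2).$$
Define
$$Q_i=g(x)A_1+g(y)A_2+\epsilon A_3-\kappa\big(g(x)^2+g(y)^2\big).$$
Its degree is at most $\max(3r-2,2r)\le s$. Choose $\kappa$ so large that, at $\epsilon=0$, the polynomial is negative at all centers outside $Z_i^2$. For $z\in Z_i^2$ and $(x,y)\in P$,
$$Q_i(z+\epsilon(x,y))=\epsilon(\theta_z-y-\sigma_zx)+O(\epsilon^2),$$
and the first term is nonzero. So for small $\epsilon$, the set $\{Q_i\ge0\}$ gives the wanted images on its own copies and misses all other copies. There are finitely many choices of images, so one $\epsilon$ serves for all of them.

If $s=1$, place copy $i\in\{1,\dots,k\}$ by the map
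$$(x,y)\mapsto(i,i^2)+\epsilon\big(x,\ 2ix+y/(2W)\big).$$
In coordinates $(X,Y)$ centered at $(i,i^2)$, the wanted half-plane is
$$Y-2iX+\sigma X/(2W)\le\epsilon\theta/(2W).$$
At the center with index $i+h$, where $h\ne0$, the left side is $h^2+\sigma h/(2W)\ge1/2$. So for small $\epsilon$ this half-plane misses the other copies. $\square$

*Proof of Theorem 5.1.* Use the construction of Section 4 with $\sqrt n$ in place of $n$. Its depth is at least $\Lambda(\sqrt n)\ge\Lambda(n)/2$. Claim 5.2 provides $J=kr^2$ copies, where $ks^2/25\le J\le\sqrt n$. They contain at most $n$ pixels in total, and Lemma 3.3 gives the lower bound.

For the upper bound, degree-$s$ PTFs have VC dimension at most $\binom{s+2}2\le3s^2$. The Sauer–Shelah lemma gives $|\mathcal F_{k,s}(P)|\le2^k(n+1)^{3ks^2}$. The indicator vectors of these images lie in $\ell_1$, so the theorem of Chang, Naor and Ren applies. $\square$

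## 6 A Doubling Space of Images

A metric is *doubling* if every ball can be covered by a bounded number of balls of half its radius. A metric on $\mathbb R^2$ is *projective* if $d(u,w)=d(u,v)+d(v,w)$ holds exactly when $v$ lies on the segment $[u,w]$.

Identify $\mathbb R^2$ with the affine functions $g(x)=ax+b$, which we call *lines*. For a measure $\mu$ on pixel positions, put
$$d_\mu(g,\tilde g)=\mu\big(\{y\le g(x)\}\,\triangle\,\{y\le\tilde g(x)\}\big).$$

**Theorem 6.1.** *There is a locally finite Borel measure $\mu$ on $\mathbb R^2$ such that $d_\mu$ is a finite, continuous, doubling projective metric on $\mathbb R^2$, and no neighborhood of $0$ embeds bi-Lipschitzly into Hilbert space.*

We outline the proof here and give it in full in Appendix A. Doubling follows if $\mu$ is uniformly doubling along vertical lines, so we replace the empty gaps of Section 4 by valleys of low density.

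We split the columns into two narrow clusters. A line can rise through one cluster while resting in a valley of the other, and it can treat the clusters in either order. Each small rise carries a copy of the previous stage. Tilting the line within that copy causes a much larger movement at the resting cluster, but the valley is deep enough to make that movement cheap.

## A Full Details on the Doubling Example

### A.1 Doubling along Columns

For a positive continuous density $w$ on $\mathbb R$, let $\Delta(w)$ be the supremum of $\int_Iw/\int_{I'}w$ over adjacent intervals $I,I'$ of equal length.

**Lemma A.1.** *Let $\mu$ be a sum or integral of measures, each supported on a vertical line and having there a density $w$ with $\Delta(w)\le200$. If $d_\mu$ is finite, continuous and bounded below by a norm, then it is doubling.*

*Proof.* Fix $g$ and $r>0$. The set $V=\{v:d_\mu(g,g+v)\le r\}$ is compact and has nonempty interior. Choose $v_1,v_2\in V$ maximizing $|\det(v_1,v_2)|$. By Cramer's rule, every $v\in V$ equals $c_1v_1+c_2v_2$ with $|c_1|,|c_2|\le1$.

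Put $h(x)=\max(|v_1(x)|,|v_2(x)|)$ and $I_x=[g(x)-2h(x),\,g(x)+2h(x)]$. One of the two middle quarters of $I_x$ lies between $g(x)$ and $g(x)+v_i(x)$ for some $i$. The interval $I_x$ has at most $201^2$ times the mass of that quarter. Summing over columns, the intervals $I_x$ have total mass at most $2\cdot201^2r$.

Divide the square of coefficients $(c_1,c_2)$ into $4^q$ equal squares. If $v,\tilde v$ belong to the same square, the interval between $(g+v)(x)$ and $(g+\tilde v)(x)$ lies in $I_x$ and has length at most $2^{-q}|I_x|$. It is covered by two dyadic subintervals of generation $q$. Each carries at most a fraction $(200/201)^q$ of the mass of $I_x$. For a large absolute constant $q$, we have thus split the ball into $4^q$ sets of diameter at most $r/2$. $\square$

**Lemma A.2.** *Let $w$ be positive, continuous and $1$-periodic with mean $1$, and let $\log\psi$ be Lipschitz. Then*
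$$\limsup_{N\to\infty}\Delta\big(\psi(y)w(Ny)\big)\le\max(\Delta(\psi),\Delta(w)).$$

*Proof.* On intervals of length at most $2N^{-1/2}$, the function $\psi$ is constant up to a uniform factor $1+o(1)$. So adjacent intervals of length at most $N^{-1/2}$ have mass ratio at most $(1+o(1))\Delta(w)$.

Split any longer interval $I$ into pieces with lengths in $[N^{-1/2},2N^{-1/2}]$. On each piece $w(Ny)$ has mean $1+o(1)$. So the mass of $I$ is $(1+o(1))\int_I\psi$, uniformly in $I$. $\square$

We will apply this to two functions, both with Lipschitz logarithm:
$$\varphi_\rho(y)=12\max(\rho,\operatorname{dist}(y,\mathbb Z))^2\quad(0<\rho\le\tfrac12),\qquad\psi_0(y)=\max(1,|y|)^{-1/2}.$$

**Claim A.3.** *We have $\Delta(\varphi_\rho)\le162$ and $\Delta(\psi_0)\le6$.*

*Proof.* Let $I,I'$ be adjacent intervals of length $t$, and write $\varphi_\rho=12\gamma^2$. If $t\ge1$, the mean of $\gamma^2$ on either interval lies in $[1/24,1/4]$. If $t<1$, then $\gamma(y)\ge t/4$ on at least half of $I'$. At each such $y$ we have $\sup_I\gamma\le\gamma(y)+2t\le9\gamma(y)$. This gives the ratio $2\cdot81$.

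For $\psi_0$, let $H=\max(1,\sup_{I\cup I'}|y|)$, so that $\int_{I'}\psi_0\ge t/\sqrt H$. If $H\ge4t$, then $\psi_0\le\sqrt{2/H}$ on $I$. Otherwise
$$\int_I\psi_0\le\int_{-t/2}^{t/2}|y|^{-1/2}\,dy=2\sqrt{2t}\le6t/\sqrt H.\qquad\square$$

### A.2 Large Distortion with a Fixed Doubling Constant

A *system* $(X,w)$ consists of a finite nonempty set $X\subset[0,1]\cap\mathbb Q$ and a positive, continuous, $1$-periodic function $w$ of mean $1$. Its distance on lines is
$$d(g,\tilde g)=\frac1{|X|}\sum_{x\in X}\left|\int_{g(x)}^{\tilde g(x)}w\right|.$$
For finitely supported nonnegative weights $\alpha$ on pairs of lines, write
$$\alpha[d]=\sum\alpha(g,\tilde g)\,d(g,\tilde g)^2,\qquad\alpha[f]=\sum\alpha(g,\tilde g)\,\|f(g)-f(\tilde g)\|^2.$$
A *certificate* is a pair $(\alpha,\beta)$ of such weights for which every map $f$ from lines to a Hilbert space satisfies
$$\|f(0)-f(1)\|^2+\alpha[f]\le\beta[f].\tag{3}$$
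Here $0$ and $1$ denote constant functions.

**Lemma A.4.** *For every integer $L\ge0$ there are a system and a certificate with $\Delta(w)<200$, $\alpha[d]>L-1$ and $\beta[d]<2$.*

*Proof.* For $L=0$, take $X=\{0\}$, $w=1$ and $\alpha=0$, and let $\beta$ be the unit weight on the pair $(0,1)$.

Suppose $(X',w',d',\alpha',\beta')$ works for $L-1$. Take a large integer $K$, and put $\rho=1/K$ and $\varphi=\varphi_\rho$. Define
$$X=\rho X'\cup(1-\rho+\rho X'),\qquad w(y)=\kappa\,\varphi(y)\,w'(Ny).$$
Here $N\ge K^2$ is a multiple of $K$ with $N\rho X\subset\mathbb Z$, and $\kappa$ normalizes the mean to $1$. By Lemma A.2 and Claim A.3, we can choose $N$ so large that $\Delta(w)<200$.

All constants in $O(\cdot)$ below depend only on the primed data, and not on $K$ or $N$. The function $\varphi$ is $12$-Lipschitz, is at most $3$, and has mean $1+O(\rho)$. Hence $\kappa=1+O(\rho)$ and $w=O(1)$.

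**The quadrilateral.** Consider the four lines $0,\ x,\ 1,\ 1-x$ in this cyclic order. Its sides join $u$ to $u+v$ for
$$(u,v)\in\{(0,x),\ (x,1-x),\ (0,1-x),\ (1-x,x)\}.$$
The quadrilateral inequality in Hilbert space gives
$$\|f(0)-f(1)\|^2+\|f(x)-f(1-x)\|^2\le\sum_{(u,v)}\|f(u)-f(u+v)\|^2.\tag{4}$$
Also $d(x,1-x)=1+O(\rho)$.

Fix a side. On one of the two clusters of $X$, written $x_0+\rho X'$, we have $u=O(\rho)$ and $v=1+O(\rho)$. Call this the *moving* cluster. On the other, the *resting* cluster, $v=O(\rho)$ and $u$ is within $\rho$ of a fixed integer.

**A path along the side.** Join $u$ to $u+v$ through the lines
$$e_{i,l}=u+i\rho v+l/N,\qquad0\le i<K,\quad0\le l\le\rho N.$$
There are $N$ *rises*, from $e_{i,l}$ to $e_{i,l+1}$, and $K$ *turns*, from $e_{i,\rho N}$ to $u+(i+1)\rho v$. Each $e=e_{i,l}$ satisfies $Ne(x)\in\mathbb Z$ for $x\in X$. On the moving cluster, $e=i\rho+O(\rho)$. On the resting cluster the whole path stays within $O(\rho)$ of an integer, where $w=O(\rho^2)$.

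A turn changes the line by $\rho(v-1)$. This is $O(\rho^2)$ on the moving cluster and $O(\rho)$ on the resting cluster. So a turn has length $O(\rho^2)$. Assign it the weight $\lambda=\rho^2$.

To a rise starting at $e=e_{i,l}$, assign the weight and the map
$$\lambda_e=\frac{\varphi(i\rho)+\rho}{2N},\qquad(T_eg)(x)=e(x)+\frac1N\,g\!\left(\frac{x-x_0}\rho\right).$$
The endpoints of the rise are $T_e0$ and $T_e1$.

Let $g,\tilde g$ be among the finitely many lines occurring in $\alpha',\beta'$. On $[0,1]$ we have $T_eg-e=O(1/(\rho N))=O(\rho)$, and likewise for $\tilde g$. Since $Ne(x)$ is an integer and $w'$ is periodic, the moving cluster contributes
$$\frac{\varphi(i\rho)+O(\rho)}{2N}\,d'(g,\tilde g)$$
to $d(T_eg,T_e\tilde g)$. The resting cluster contributes $O(\rho^2)\cdot O(1/(\rho N))=O(\rho/N)$. Thus $d(T_eg,T_e\tilde g)=\lambda_ed'(g,\tilde g)+O(\rho/N)$. As $\lambda_e\ge\rho/(2N)$,
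$$\frac{d(T_eg,T_e\tilde g)^2}{\lambda_e}=\lambda_e\,d'(g,\tilde g)^2+O(\rho/N).\tag{5}$$

The weights of the rises sum to $\frac12\big(\rho\sum_i\varphi(i\rho)+\rho\big)=\frac12+O(\rho)$. Those of the turns sum to $\rho$. So the total weight along the side is $\Sigma=\frac12+O(\rho)$.

**The new certificate.** Apply Cauchy–Schwarz along the path, and then the old certificate to each map $f\circ T_e$:
$$\|f(u)-f(u+v)\|^2\le\Sigma\left(\sum_{\text{rises }e}\frac{\beta'[f\circ T_e]-\alpha'[f\circ T_e]}{\lambda_e}+\sum_{\text{turns }(g,\tilde g)}\frac{\|f(g)-f(\tilde g)\|^2}{\rho^2}\right).$$
Substitute this into (4) for all four sides, and move the $\alpha'$ terms to the left. The result has the form (3). The new $\alpha$ consists of those terms and the pair $(x,1-x)$. The new $\beta$ consists of the $\beta'$ terms and the turns.

By (5), the rises of one side contribute $\frac14\alpha'[d']+O(\rho)$ to $\alpha[d]$ and $\frac14\beta'[d']+O(\rho)$ to $\beta[d]$. Its turns contribute $O(K\rho^2)=O(\rho)$. Hence
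$$\alpha[d]=\alpha'[d']+1+O(\rho),\qquad\beta[d]=\beta'[d']+O(\rho).$$
Both strict inequalities persist when $K$ is large enough. $\square$

Let $(X_L,w_L)$ be this system, $d_L$ its distance, and $\Gamma_L$ the finite set of lines in its certificate. For $L\ge1$ there are at least two columns, so $d_L$ is a metric. By (3), every Euclidean sketch of $(\Gamma_L,d_L)$ with distortion $D$ satisfies $\alpha[d_L]/D^2\le\beta[d_L]$. Therefore
$$D^2\ge(L-1)/2.\tag{6}$$

### A.3 Going to a Single Measure

*Proof of Theorem 6.1.* Let $\mu_0=e^{-|x|}\,dx\,dy$. Its metric is induced by a norm.

For $L\ge1$, put $W_L(y)=\psi_0(y)w_L(N_Ly)$. Take $N_L$ so large that $\Delta(W_L)<200$ and that $|g|\le N_L$ on $[0,1]$ for all $g\in\Gamma_L$. For a small number $t=t_L>0$, let $\mu_L$ be supported on the columns $x\in X_L$, with density
$$|X_L|^{-1}\,t^{-1/4}\,W_L(y/t)$$
on each. Put $E_L=(t/N_L)\Gamma_L$. We choose $t_1,t_2,\dots$ in turn, using three observations.

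1. On $E_L$, the metric $d_{\mu_L}$ is exactly a copy of $(\Gamma_L,d_L)$ scaled by $t^{3/4}/N_L$, because $\psi_0=1$ on the relevant range.
2. The measures $\mu_0,\dots,\mu_{L-1}$ contribute $O_L(t)$ to distances in $E_L$. Indeed, $\mu_0$ gives a norm, and the others have bounded densities on finitely many columns.
3. Since $\psi_0(y)\le|y|^{-1/2}$, for every $H>0$ we have
$$\mu_L(\{|y|\le H\})\le4(\max w_L)\,t^{1/4}\sqrt H.$$

We may therefore choose $t_L\le2^{-L}$ so small that
$$\sum_{i<L}d_{\mu_i}\le d_{\mu_L}\ \text{ on }E_L,\qquad d_{\mu_L}\le2^{-L}d_{\mu_i}\ \text{ on }E_i\quad(1\le i<L),$$
and $\mu_L(\{|y|\le H\})\le2^{-L}\sqrt H$ for all $H>0$.

Set $\mu=\sum_{L\ge0}\mu_L$. This measure is locally finite. The series $\sum_Ld_{\mu_L}$ converges locally uniformly, so $d_\mu$ is finite and continuous. It dominates the norm $d_{\mu_0}$, and Lemma A.1 shows that it is doubling.

Every summand is additive along segments. Conversely, equality in the triangle inequality for $g_1,g_2,g_3$ forces equality for $\mu_0$. Then $(g_2-g_1)(g_3-g_2)\ge0$ on all of $\mathbb R$. Two affine functions with nonnegative product are nonnegative multiples of one affine function, so $g_2\in[g_1,g_3]$. Thus $d_\mu$ is projective.

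Finally, $d_{\mu_L}\le d_\mu\le3d_{\mu_L}$ on $E_L$. By (6), the Euclidean distortion of $(E_L,d_\mu)$ is at least $\frac13\sqrt{(L-1)/2}$. The lines in $E_L$ are bounded by $t_L$ on $[0,1]$, so every neighborhood of $0$ contains $E_L$ for all large $L$. $\square$
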